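\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\HT}{\hat{t}_{y\pi}}

\title{Chromy's sampling procedure under a monotone trend: a sharp factor of three among Sen-Yates-Grundy designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Chromy sampling is applied to sorted frames because of its stratification effect, and \cite{cha:19} showed that it satisfies the Sen-Yates-Grundy conditions. We determine how much can be gained by replacing it with any other fixed-size design without replacement which satisfies these conditions and has the same inclusion probabilities $\pi_k$. If $y_k/\pi_k$ is monotone along the frame, no such design divides the variance of the Horvitz-Thompson estimator by more than $3$, whatever the probabilities and the sample size. An example shows that $3$ cannot be replaced by a smaller constant. If the probabilities do not exceed $f_1<1$, the factor is also at most $1/(1-f_1)$. These results concern the procedure without random start: for the randomized version, the factor is unbounded.
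\end{abstract}

\section{Introduction} \label{sec1}

\noindent The algorithm of \cite{chr:79} draws a sample with prescribed inclusion probabilities by reading the frame once. \cite{cha:19} proved that it induces the same design as ordered pivotal sampling \citep{dev:til:98,cha:12}. He deduced a central-limit theorem, a formula for the second-order inclusion probabilities, and the Sen-Yates-Grundy conditions $\pi_{kl} \leq \pi_k \pi_l$. The method therefore spreads the sample over the frame without creating any positive correlation between units, unlike systematic sampling. \\

\noindent This raises the question of whether some other design has a much stronger stratification effect under the same conditions. There are many candidates. They include stratified sampling, conditional Poisson and Sampford sampling, pivotal sampling in any order \citep{bra:jon:12}, fixed-size determinantal designs \citep{loo:mar:19}, and all mixtures of such designs with common inclusion probabilities. \\

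\noindent The comparisons that we know of involve a single competitor or a narrower family. \cite{cha:rui:17} showed that ordered pivotal sampling is at least as accurate as multinomial sampling. The closest results come from particle filtering: \cite{web:19} and \cite{li:22} proved that, among the schemes made of $n$ independent draws, the variance is minimized by stratified resampling on the sorted list. This scheme may select a unit twice, and independence of the draws excludes most designs without replacement. \cite{bai:22} obtained a related optimality property of matched pairs among stratified experiments. \cite{loo:mar:19} searched for optimal designs inside the determinantal family. \\

\noindent We answer the question for the whole class of fixed-size designs without replacement which satisfy the Sen-Yates-Grundy conditions, when $y_k/\pi_k$ is monotone along the frame. We give an explicit lower bound for their variance, and we prove that the variance under Chromy sampling is at most three times this bound. We then construct populations for which a one-per-stratum design is almost three times more accurate than Chromy sampling. The largest possible gain is thus exactly a factor of $3$. If the inclusion probabilities are at most $f_1$, the largest factor exceeds $1$ by a term of exact order $f_1$ as $f_1 \to 0$. \\

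\noindent Section \ref{sec2} fixes the notation and the assumptions, and Section \ref{sec3} describes the covariance structure of Chromy sampling. The lower bounds are stated in Section \ref{sec4} and the main results in Section \ref{sec5}. Section \ref{sec6} shows what happens outside our assumptions, and Section \ref{sec7} contains closing remarks. All proofs are deferred to the Appendix.

\section{Notation and assumptions} \label{sec2}

\noindent Our notation is close to that of \cite{cha:19}. The population is $U=\{1,\ldots,N\}$, and $\pi=(\pi_1,\ldots,\pi_N)^{\top}$ has components in $(0,1)$ whose sum is an integer $n$. The sample membership indicators are $I_1,\ldots,I_N$, and $\pi_{kl}=E(I_kI_l)$. For a variable of interest $y$, we write
\begin{equation*}
z_k=\frac{y_k}{\pi_k}, \qquad \delta_k=z_{k+1}-z_k, \qquad \HT=\sum_{k \in U} z_k I_k .
\end{equation*}
For $k=0,\ldots,N$, let $V_k=\sum_{l \leq k}\pi_l$, with integer part $V_k^I$ and fractional part $F_k=V_k-V_k^I \in [0,1)$. We also put
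\begin{equation*}
T_k=\sum_{l \leq k} I_l, \qquad B_k=T_k-V_k^I, \qquad v_k=F_k(1-F_k).
\end{equation*}
Under a design $p$ of fixed size $n$, summation by parts gives $\HT=nz_N-\sum_{k<N}\delta_kT_k$. Hence
\begin{equation} \label{eq:var}
\Var_p(\HT)=\sum_{j,k=1}^{N-1}\delta_j\delta_k\,C_p(j,k) \quad \textrm{with} \quad C_p(j,k)=\Cov_p(T_j,T_k).
\end{equation}
The subscript $c$ refers to Chromy sampling in the order $1,\ldots,N$, and $t_+=\max(t,0)$. \\

\noindent For $i=1,\ldots,n-1$, the cross-border unit $k_i$ is the first unit such that $V_{k_i} \geq i$, and
\begin{equation*}
a_i=i-V_{k_i-1}, \qquad b_i=V_{k_i}-i, \qquad c_i=\frac{a_ib_i}{(1-a_i)(1-b_i)}.
\end{equation*}
The $c_i$'s are the coefficients which appear in Theorem 3 of \cite{cha:19}. For $i=1,\ldots,n$, let $\alpha_{ik}$ be the length of $(V_{k-1},V_k] \cap (i-1,i]$. The dispersion within the microstrata is
\begin{equation} \label{eq:D}
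D(y)=\sum_{i=1}^n \sigma_i^2 \quad \textrm{with} \quad \sigma_i^2=\sum_{k \in U}\alpha_{ik}\Big(z_k-\sum_{l \in U}\alpha_{il}z_l\Big)^2 .
\end{equation}
This is the quantity bounded from below in assumption (H3) of that paper. \\

\noindent Three assumptions will be used.
\begin{itemize}
\item[A1:] The design $p$ is without replacement, has fixed size $n$ and inclusion probabilities $\pi$, and satisfies the Sen-Yates-Grundy conditions
\begin{equation*}
w_{kl}:=\pi_k\pi_l-\pi_{kl} \geq 0 \quad \textrm{for all } k \neq l.
\end{equation*}
\item[A2:] The sequence $z_1,\ldots,z_N$ is monotone.
\item[A3:] We have $\pi_k \leq f_1$ for all $k \in U$, where $f_1<1$.
\end{itemize}

\noindent Assumption (A1) describes the competing designs. It is the usual sufficient condition for the Sen-Yates-Grundy variance estimator to be non-negative. It only constrains pairs of units, and is weaker than negative association. The design $p$ need not be sequential, and it may be chosen with full knowledge of $y$. \\

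\noindent Assumption (A2) describes a frame which has been sorted successfully. No smoothness or moment condition is added. Versions allowing for noise, or for non-monotone variables, are given in Corollary \ref{cor1}. Assumption (A3) is not needed for the main result.

\section{Chromy sampling} \label{sec3}

\noindent Under Chromy sampling, $B_k$ only takes the values $0$ and $1$. Starting from $B_0=0$, Algorithm 1 of \cite{cha:19} treats the units $k=1,\ldots,N$ as follows.
\begin{itemize}
\item[(a)] Suppose that $F_k=F_{k-1}+\pi_k$. If $B_{k-1}=1$, then $I_k=0$ and $B_k=1$. Otherwise, $I_k=1$ with probability $\pi_k/(1-F_{k-1})$, and $B_k=I_k$.
\item[(b)] Suppose that $F_k=F_{k-1}+\pi_k-1$. If $B_{k-1}=0$, then $I_k=1$ and $B_k=0$. Otherwise, $I_k=1$ with probability $F_k/F_{k-1}$, and $B_k=I_k$.
\end{itemize}
We define $\rho_k \in [0,1]$ by
\begin{equation} \label{eq:rho}
\rho_k=\frac{1-F_k}{1-F_{k-1}} \textrm{ in case (a)}, \qquad \rho_k=\frac{F_k}{F_{k-1}} \textrm{ in case (b)}.
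\end{equation}
Proposition \ref{prop1} restates the known second-order structure of the design \citep{cha:12,cha:19} in terms of the counts $T_k$.

\begin{prop} \label{prop1}
Chromy sampling satisfies (A1), and
\begin{equation} \label{eq:Cc}
C_c(j,k)=v_j\prod_{l=j+1}^{k}\rho_l \quad \textrm{for } 0 \leq j \leq k \leq N.
\end{equation}
\end{prop}

\noindent In the randomized version of the method, the frame is closed into a circle, and the algorithm is started from unit $k$ with probability $\pi_k/n$. This version is a mixture of designs satisfying (A1), so that it satisfies (A1) as well.

\section{Lower bounds for the variance} \label{sec4}

\noindent Let $\Gamma$ be the symmetric matrix defined for $j \leq k$ by
\begin{equation} \label{eq:Gamma}
\Gamma(j,k)=\frac{1}{2}\Big\{v_j+v_k-\sum_{l=j+1}^{k}\pi_l(1-\pi_l)\Big\}_+ ,
\end{equation}
and let
\begin{equation} \label{eq:Lambda}
\Lambda(y)=\sum_{j,k=1}^{N-1}\delta_j\delta_k\,\Gamma(j,k).
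\end{equation}
This quantity depends on the design through the first-order inclusion probabilities only.

\begin{prop} \label{prop2}
If (A1) and (A2) hold, then $\Var_p(\HT) \geq \Lambda(y)$.
\end{prop}

\noindent In Appendix \ref{appA}, the bound is computed and shown to be attained for the five-unit population of \cite{cha:19}. Our second bound is suited to small inclusion probabilities.

\begin{prop} \label{prop3}
If (A1) and (A2) hold, then $\Var_p(\HT) \geq D(y)$.
\end{prop}

\noindent The quantity $D(y)$ is the variance obtained with one independent draw in each microstratum. For schemes made of independent draws, the inequality is due to \cite{web:19} and \cite{li:22}. Proposition \ref{prop3} shows that non-positive correlations are enough. \\

\noindent The bound $D(y)$ cannot give a constant factor for general probabilities. For example, take $\pi_k=1-1/N$ and $z_k=k$. The only fixed-size design without replacement leaves out one unit at random, and its variance $(N^2-1)/12$ equals $N/2$ times $D(y)$. We show next that $\Lambda(y)$ does not have this defect.

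\section{Efficiency of Chromy sampling} \label{sec5}

\noindent Our main result is Theorem \ref{theo1}, which is proved in Appendix \ref{appC}.

\begin{theo} \label{theo1}
Suppose that (A2) holds. For any vector $\pi$ and any design $p$ satisfying (A1),
\begin{equation} \label{eq:main}
\Var_c(\HT) \leq 3\,\Lambda(y) \leq 3\,\Var_p(\HT).
\end{equation}
\end{theo}

\noindent The first inequality does not follow from a term by term comparison, since $\Gamma(j,k)$ may vanish where $C_c(j,k)$ is positive. We prove it by means of a potential function. Note that Chromy sampling only uses the order of the units. The same design is therefore within a factor of $3$ of the optimum for all monotone variables, even though the optimal design may vary with the variable. \\

\noindent Theorem \ref{theo2} shows that the constant is the best possible. Its proof is in Appendix \ref{appD}.

\begin{theo} \label{theo2}
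Let $n \geq 2$, $N=2n$ and $0<\epsilon<1/2$. Take $z_k=\lfloor k/2 \rfloor$ and
\begin{equation*}
\pi_1=\epsilon, \qquad (\pi_{2i},\pi_{2i+1})=(\epsilon,1-\epsilon) \textrm{ for } i=1,\ldots,n-1, \qquad \pi_{2n}=1-\epsilon.
\end{equation*}
There is a one-per-stratum design $p$ satisfying (A1) such that
\begin{equation} \label{eq:sharp}
\frac{\Var_c(\HT)}{\Var_p(\HT)} \geq 3-4\epsilon-\frac{4}{n}.
\end{equation}
\end{theo}

\noindent By continuity, ratios arbitrarily close to $3$ are also obtained with strictly increasing $z_k$'s. The design $p$ of Theorem \ref{theo2} is itself Chromy sampling, applied to the frame listed stratum by stratum. Hence sorting by $y_k/\pi_k$ does not always give the best order for Chromy sampling. It gives the best order up to a factor of $3$, and this factor is again sharp. \\

\noindent The example uses inclusion probabilities close to $1$. When all of them are small, there is much less to gain.

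\begin{theo} \label{theo3}
Suppose that (A1) and (A2) hold, and let $\gamma=\max_{i<n}\sqrt{c_i}$, with $\gamma=0$ if $n=1$. Then
\begin{equation} \label{eq:gamma}
\Var_c(\HT) \leq \frac{1+\gamma}{1-\gamma}\,\Var_p(\HT).
\end{equation}
If (A3) also holds, the factor in (\ref{eq:gamma}) is at most $1/(1-f_1)$. Conversely, for any $f_1 \in (0,1)$ there exist $\pi$, $y$ and $p$ satisfying (A1)--(A3) such that
\begin{equation} \label{eq:small}
\frac{\Var_c(\HT)}{\Var_p(\HT)}=1+\frac{f_1(1-f_1)}{(2-f_1)^2}.
\end{equation}
\end{theo}

\noindent For instance, if (A2) holds and no inclusion probability exceeds $0.05$, no design satisfying (A1) reduces the variance by more than $5\%$. If each of $1,\ldots,n-1$ is one of the $V_k$'s, then $\gamma=0$ and Chromy sampling is exactly optimal in this class. This covers equal probabilities when $N/n$ is an integer. \\

\noindent In practice, the frame is sorted on an auxiliary variable $x$, and (A2) does not hold exactly. Corollary \ref{cor1} covers two common descriptions of this situation.

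\begin{cor} \label{cor1}
Suppose that $x_1 \leq \ldots \leq x_N$, and let $p$ be a fixed design satisfying (A1). Take $\kappa=3$, or $\kappa=\min\{3,1/(1-f_1)\}$ if (A3) holds.
\begin{enumerate}
\item Consider the model $z_k=g(x_k)+e_k$, where $g$ is monotone and the $e_k$'s are centered and uncorrelated, with finite variances. With $E_m$ the model expectation,
\begin{equation*}
E_m\Var_c(\HT) \leq \kappa\,E_m\Var_p(\HT).
\end{equation*}
\item Let $\mathcal{Y}$ be the set of variables, monotone or not, such that $|z_k-z_l| \leq |x_k-x_l|$ for all $k,l$. Then
\begin{equation*}
\sup_{y \in \mathcal{Y}}\Var_c(\HT) \leq \kappa\,\sup_{y \in \mathcal{Y}}\Var_p(\HT).
\end{equation*}
\end{enumerate}
\end{cor}

\section{Three counterexamples} \label{sec6}

\noindent In this section, $n$ is even, $N=2n$ and $\pi_k=1/2$ for all $k$. Chromy sampling then draws one unit independently in each pair $\{2i-1,2i\}$. A pair whose $z$-values differ by $d$ contributes $d^2/4$ to the variance. \\

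\noindent First, a slight violation of the Sen-Yates-Grundy conditions is enough to remove any bound. Take $z_k=k$, so that $\Var_c(\HT)=n/4$. Choose $n/2$ pairs by simple random sampling, and keep the first unit in these pairs and the second unit in the others. This design has the same inclusion probabilities and satisfies $\pi_{kl} \leq \frac{n}{n-1}\pi_k\pi_l$ for $k \neq l$, but its variance is zero. \\

\noindent Second, (A2) cannot be dropped from Theorem \ref{theo1}. If $z=(0,1,0,1,\ldots)^{\top}$, then $\Var_c(\HT)=n/4$. Stratified simple random sampling of $n/2$ odd and $n/2$ even units satisfies (A1), and its variance is zero. \\

\noindent Third, Theorem \ref{theo1} does not extend to randomized Chromy sampling. Take $z_k=k$ again. With probability $1/2$ the starting unit is even, and the pairs become $\{2,3\},\ldots,\{2n,1\}$. The estimator is unbiased for each start, so that its variance is
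\begin{equation*}
\frac{1}{2}\cdot\frac{n}{4}+\frac{1}{2}\cdot\frac{(n-1)+(2n-1)^2}{4}=(2n-1)\,\Var_c(\HT).
\end{equation*}
The loss comes from the pair which joins the two ends of the frame.

\section{Conclusion} \label{sec7}

\noindent When $y_k/\pi_k$ is monotone, the variance of Chromy sampling can be divided by at most $3$ within the class of fixed-size designs without replacement which have the same inclusion probabilities and satisfy the Sen-Yates-Grundy conditions. This limit is sharp. A larger gain requires positive correlations between some units. For a given frame and a given trend, the formulas (\ref{eq:Cc}) and (\ref{eq:Lambda}) bound the possible gain without any optimization. \\

\noindent Two questions remain open. Under (A3), our upper and lower bounds on the largest factor do not coincide for a fixed $f_1$. We also do not know whether another design satisfying (A1), built from $\pi$ and the order of the frame alone, always achieves a constant smaller than $3$.

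\newpage
\appendix

\section{The lower bound on an example} \label{appA}

\noindent Take $\pi=(0.4,0.8,0.5,0.6,0.7)^{\top}$, as in Appendix A of \cite{cha:19}. Then $(F_1,\ldots,F_4)=(0.4,0.2,0.7,0.3)$ and, to three decimal places,
\begin{equation*}
C_c=\begin{pmatrix} 0.24 & 0.12 & 0.045 & 0.019 \\ & 0.16 & 0.06 & 0.026 \\ & & 0.21 & 0.09 \\ & & & 0.21 \end{pmatrix},
\qquad
\Gamma=\begin{pmatrix} 0.24 & 0.12 & 0.02 & 0 \\ & 0.16 & 0.06 & 0 \\ & & 0.21 & 0.09 \\ & & & 0.21 \end{pmatrix}.
\end{equation*}
For $z_k=k$, we get $\Var_c(\HT)=1.54$ and $\Lambda(y)=1.40$. Now consider the following design $p$.
\begin{center}
\begin{tabular}{|cc|cc|} \hline
Sample & Probability & Sample & Probability \\ \hline
$\{1,2,4\}$ & $0.06$ & $\{1,4,5\}$ & $0.10$ \\
$\{1,2,5\}$ & $0.14$ & $\{2,3,4\}$ & $0.18$ \\
$\{1,3,4\}$ & $0.06$ & $\{2,3,5\}$ & $0.22$ \\
$\{1,3,5\}$ & $0.04$ & $\{2,4,5\}$ & $0.20$ \\ \hline
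\end{tabular}
\end{center}
It has inclusion probabilities $\pi$, with $w_{12}=w_{45}=0.12$, $w_{13}=0.10$, $w_{14}=0.02$, $w_{24}=0.04$, $w_{34}=0.06$, $w_{35}=0.09$ and $w_{15}=w_{23}=w_{25}=0$. It satisfies (A1) and $C_p=\Gamma$. By Proposition \ref{prop2}, it is optimal among the designs satisfying (A1), for every monotone variable.

\section{Proofs of Propositions \ref{prop1}--\ref{prop3}} \label{appB}

\noindent From now on, whenever (A2) is assumed we take all $\delta_k \geq 0$, changing $y$ into $-y$ if necessary. We use the following standard fact. If an integer-valued variable $X$ has a mean with integer part $q$ and fractional part $F$, then
\begin{equation} \label{eq:int}
\Var(X)=F(1-F)+E\{(X-q)(X-q-1)\} \geq F(1-F).
\end{equation}

\subsection{Proof of Proposition \ref{prop1}}

\noindent In both cases (a) and (b), the transition rule gives
\begin{equation*}
E(B_k-F_k \mid B_0,\ldots,B_{k-1})=\rho_k(B_{k-1}-F_{k-1}).
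\end{equation*}
Hence $E(B_k)=F_k$. It follows that $E(I_k)=\pi_k$, that $B_N=0$ and $T_N=n$, and that $\Var_c(B_k)=v_k$. The same relation gives $C_c(j,k)=\rho_kC_c(j,k-1)$ for $j<k$, which proves (\ref{eq:Cc}). Finally, for $1 \leq j<k \leq N$,
\begin{align*}
w_{jk} &= C_c(j,k-1)-C_c(j,k)-C_c(j-1,k-1)+C_c(j-1,k) \\
&= (v_j-\rho_jv_{j-1})(1-\rho_k)\prod_{l=j+1}^{k-1}\rho_l .
\end{align*}
The first factor equals $\pi_j(1-F_j)$ in case (a) and $(1-\pi_j)F_j$ in case (b). Thus $w_{jk} \geq 0$. \qed

\subsection{Proof of Proposition \ref{prop2}}

\noindent Let $j \leq k$. Since $T_k=n-\sum_{l>k}I_l$, we have
\begin{equation} \label{eq:pos}
C_p(j,k)=\sum_{h \leq j}\sum_{l>k}w_{hl} \geq 0 .
\end{equation}
Moreover $\Var_p(T_j) \geq v_j$ and $\Var_p(T_k) \geq v_k$ by (\ref{eq:int}), while (A1) gives $\Var_p(T_k-T_j) \leq \sum_{l=j+1}^k\pi_l(1-\pi_l)$. Therefore
\begin{align*}
2\,C_p(j,k) &= \Var_p(T_j)+\Var_p(T_k)-\Var_p(T_k-T_j) \\
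&\geq v_j+v_k-\sum_{l=j+1}^k\pi_l(1-\pi_l).
\end{align*}
Together with (\ref{eq:pos}), this shows that $C_p(j,k) \geq \Gamma(j,k)$. The result follows from (\ref{eq:var}). \qed

\subsection{Proof of Proposition \ref{prop3}} \label{appB3}

\noindent For $i=1,\ldots,n$, let
\begin{equation*}
K_i=\{k : 1 \leq k<N,\ V_k^I=i-1\} \quad \textrm{and} \quad Y_i=\sum_{k \in K_i}\delta_kB_k .
\end{equation*}
We have $\Var_p(\HT)=\Var_p(\sum_iY_i)$, and the $Y_i$'s are non-negatively correlated by (\ref{eq:pos}). It is therefore enough to show that $\Var_p(Y_i) \geq \sigma_i^2$. \\

\noindent Let $\xi$ be uniform on $(0,1)$. The variable $z_N-\sum_{k<N}\delta_k1(i-1+\xi \leq V_k)$ is the $z$-value of a unit drawn with probabilities $\alpha_{ik}$, so that its variance is $\sigma_i^2$. The indicators with $k \notin K_i$ are constant, and hence
\begin{equation} \label{eq:sigma}
\sigma_i^2=\sum_{j,k \in K_i}\delta_j\delta_k\{\min(F_j,F_k)-F_jF_k\}.
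\end{equation}
On $K_i$, the sequence $B_k$ is non-decreasing and has mean $F_k$. Thus $E\min(B_j,B_k)=\min(F_j,F_k)$, and
\begin{equation} \label{eq:diff}
\Var_p(Y_i)-\sigma_i^2=E\Big[\sum_{j,k \in K_i}\delta_j\delta_k\{B_jB_k-\min(B_j,B_k)\}\Big].
\end{equation}

\noindent We show that the sum in (\ref{eq:diff}) is non-negative for every sample. This is clear if $\delta_k=0$ on $K_i$. Otherwise, we rescale so that $\sum_{k \in K_i}\delta_k=1$. With the sample held fixed, let $X$ and $X'$ be two independent copies of $B_k$, where $k \in K_i$ is drawn with probability $\delta_k$. With $m=E(X)$, the sum equals
\begin{equation*}
m^2-E\min(X,X')=\tfrac12E|X-X'|-m(1-m).
\end{equation*}
This is non-negative if $m \notin (0,1)$. Suppose that $m \in (0,1)$, and let $q_t=Pr(X \geq t)$ for the integers $t$ such that $\min X<t \leq \max X$. Then $\frac12E|X-X'|=\sum_tq_t(1-q_t)$. This is the variance of a sum of independent Bernoulli variables, whose mean $\sum_tq_t=m-\min X$ has fractional part $m$. By (\ref{eq:int}), it is at least $m(1-m)$. \qed

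\section{Proof of Theorem \ref{theo1}} \label{appC}

\noindent In view of Proposition \ref{prop2}, we have to show that $\Var_c(\HT) \leq 3\Lambda(y)$. In Section \ref{appC1}, we represent $\Gamma$ by a moving interval and write $3\Lambda(y)-\Var_c(\HT)$ as a sum over the units. In Section \ref{appC2}, we introduce a non-negative potential. In Section \ref{appC3}, we show that each term of the sum is at least the corresponding increment of the potential.

\subsection{Representation by intervals} \label{appC1}

\noindent Define the non-negative numbers
\begin{equation*}
(r_k,s_k)=\begin{cases}
\big(\pi_k(1-F_k),\ \pi_kF_{k-1}\big) & \textrm{in case (a)}, \\
\big((1-\pi_k)F_k,\ (1-\pi_k)(1-F_{k-1})\big) & \textrm{in case (b)}.
\end{cases}
\end{equation*}
In both cases, substituting the value of $F_k$ gives
\begin{equation} \label{eq:rs}
r_k+s_k=\pi_k(1-\pi_k), \qquad r_k-s_k=v_k-v_{k-1}, \qquad s_k=(1-\rho_k)v_{k-1}.
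\end{equation}
Let $R_k=\sum_{l \leq k}r_l$, $L_k=\sum_{l \leq k}s_l$ and $J_k=(L_k,R_k]$. We write $|J|$ for the length of an interval $J$. Since $v_0=0$, (\ref{eq:rs}) yields
\begin{equation} \label{eq:len}
|J_k|=R_k-L_k=v_k \quad \textrm{and} \quad R_{k-1}-L_k=\rho_kv_{k-1}.
\end{equation}
For $j \leq k$, the expression between braces in (\ref{eq:Gamma}) equals
\begin{equation*}
(R_j-L_j)+(R_k-L_k)-(R_k-R_j)-(L_k-L_j)=2(R_j-L_k).
\end{equation*}
Both endpoints of $J_k$ are non-decreasing in $k$, so that $\Gamma(j,k)=|J_j \cap J_k|$. \\

\noindent Let $u_0=0$ and $H_0=0$. For $k=1,\ldots,N-1$, define the function $u_k$ and the numbers $H_k$ and $M_k$ by
\begin{equation} \label{eq:rec}
u_k=u_{k-1}+\delta_k1_{J_k}, \qquad H_k=\rho_kH_{k-1}+\delta_kv_k, \qquad M_k=\int_{J_k}u_{k-1}.
\end{equation}
Then $M_k=\sum_{1 \leq j<k}\delta_j\Gamma(j,k)$ and, by (\ref{eq:Cc}), $\rho_kH_{k-1}=\sum_{1 \leq j<k}\delta_jC_c(j,k)$. Since $C_c(k,k)=\Gamma(k,k)=v_k$, we obtain
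\begin{equation} \label{eq:sum}
\frac{3\Lambda(y)-\Var_c(\HT)}{2}=\sum_{k=1}^{N-1}\big\{\delta_k(3M_k-\rho_kH_{k-1})+\delta_k^2v_k\big\}.
\end{equation}

\noindent The following picture is not used in the proof, but explains the terms below. At time $z_k$, an amount $s_k$ of fluid leaves a tank and an amount $r_k$ enters it. If the oldest fluid leaves first, $J_k$ is the content of the tank and $u_k$ is its age at time $z_{k+1}$. If the tank is instead perfectly mixed, $H_k$ is the total age of its content at that time. The quantities $\Lambda(y)$ and $\Var_c(\HT)$ are the integrals of the squared waiting times under these two rules. That service in order of arrival minimizes the second moment of the waiting time goes back to \cite{kin:62}. We need a bound in the opposite direction.

\subsection{A potential function} \label{appC2}

\noindent For $\theta,u \geq 0$, let
\begin{equation*}
\psi(\theta,u)=\tfrac34(\theta-u)_+^2+\tfrac14(\theta-3u)_+^2 .
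\end{equation*}
This function is non-negative and continuously differentiable, with $\psi(\theta,0)=\theta^2$ and $\psi(0,u)=0$. Its partial derivatives satisfy
\begin{align}
\partial_u\psi+\partial_\theta\psi &= -(\theta-3u)_+ \ \leq\ 3u-\theta, \label{eq:psi1} \\
\partial_u\psi-\partial_\theta\psi &= -3(\theta-u)_+-2(\theta-3u)_+ \ \leq\ 3u-3\theta. \label{eq:psi2}
\end{align}
A {\em state} is a triple $(J,u,H)$ made of a bounded interval $J$, a non-negative step function $u$ on $J$ and a number $H \geq 0$, with $H=0$ if $|J|=0$. Its potential is $0$ if $|J|=0$, and otherwise
\begin{equation} \label{eq:Phi}
\Phi(J,u,H)=\max_{0 \leq \theta \leq H/|J|}\Big\{\theta(H-\theta|J|)+\int_J\psi(\theta,u(\omega))\,d\omega\Big\}.
\end{equation}
Taking $\theta=0$ shows that $\Phi \geq 0$. Also, $\Phi=0$ whenever $H=0$.

\begin{lem} \label{lem1}
Let $(J,u,H)$ be a state, with $v=|J|$ and $M=\int_Ju$.
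\begin{enumerate}
\item (Departure.) If $J' \subset J$ is an interval of length $\rho v$, with $\rho \in [0,1]$, then $\Phi(J',u,\rho H) \leq \Phi(J,u,H)$.
\item (Arrival.) If $J' \supset J$ is a bounded interval and $u$ is extended by $0$ on $J' \setminus J$, then $\Phi(J',u,H) \leq \Phi(J,u,H)$.
\item (Ageing.) For any $\delta \geq 0$,
\begin{equation*}
\Phi(J,u+\delta,H+\delta v) \leq \Phi(J,u,H)+\delta(3M-H)+\delta^2v .
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
If $v=0$, then $H=M=0$ and all the terms vanish. We suppose that $v>0$, and put $\mu=H/v$. \\

\noindent For a departure, the case $\rho=0$ is trivial. If $\rho>0$, the range of $\theta$ in (\ref{eq:Phi}) remains $[0,\mu]$. On this range, the first term is non-negative, and it is multiplied by $\rho$. The integral does not increase, since $\psi \geq 0$. \\

\noindent For an arrival, the first term in (\ref{eq:Phi}) decreases by $\theta^2(|J'|-v)$. The integral increases by the same amount, since $\psi(\theta,0)=\theta^2$. The same function is thus maximized over a smaller range. \\

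\noindent For ageing, let $\theta^* \in [0,\mu+\delta]$ attain the maximum which defines $\Phi(J,u+\delta,H+\delta v)$. For $t \in [0,\delta]$, put
\begin{align*}
\theta(t) &= \min(\mu+t,\ \theta^*+\delta-t), \\
G(t) &= v\,\theta(t)\{\mu+t-\theta(t)\}+\int_J\psi(\theta(t),u(\omega)+t)\,d\omega .
\end{align*}
We have $\theta(\delta)=\theta^*$ and $\theta(0) \in [0,\mu]$. Therefore
\begin{equation*}
G(\delta)=\Phi(J,u+\delta,H+\delta v) \quad \textrm{and} \quad G(0) \leq \Phi(J,u,H).
\end{equation*}
The function $G$ is continuous, and it is continuously differentiable on each of the at most two intervals on which $\theta(t)$ is affine. On the interval where $\theta(t)=\mu+t$, the first term of $G$ is zero, and (\ref{eq:psi1}) gives
\begin{equation*}
G'(t) \leq 3(M+tv)-(\mu+t)v=3M-H+2tv .
\end{equation*}
On the interval where $\theta(t)=\theta^*+\delta-t$, the first term of $G$ has derivative $v\{3\theta(t)-\mu-t\}$, and (\ref{eq:psi2}) gives
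\begin{equation*}
G'(t) \leq v\{3\theta(t)-\mu-t\}+3(M+tv)-3v\theta(t)=3M-H+2tv .
\end{equation*}
Integrating over $[0,\delta]$ leads to $G(\delta)-G(0) \leq \delta(3M-H)+\delta^2v$.
\end{proof}

\subsection{End of the proof} \label{appC3}

\noindent We start from the state $(J_0,u_0,H_0)$, where $J_0$ is empty. For $k=1,\ldots,N-1$, we move from $(J_{k-1},u_{k-1},H_{k-1})$ to $(J_k,u_k,H_k)$ by the three operations of Lemma \ref{lem1}, each of which turns a state into a state.
\begin{enumerate}
\item By (\ref{eq:len}), the interval $(L_k,R_{k-1}] \subset J_{k-1}$ has length $\rho_kv_{k-1}$. A departure leads to $((L_k,R_{k-1}],u_{k-1},\rho_kH_{k-1})$.
\item The function $u_{k-1}$ vanishes to the right of $R_{k-1}$. An arrival leads to $(J_k,u_{k-1},\rho_kH_{k-1})$.
\item By (\ref{eq:rec}), ageing with $\delta=\delta_k \geq 0$ leads to $(J_k,u_k,H_k)$.
\end{enumerate}
With $\Phi_k=\Phi(J_k,u_k,H_k)$, Lemma \ref{lem1} therefore gives
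\begin{equation*}
\Phi_k-\Phi_{k-1} \leq \delta_k(3M_k-\rho_kH_{k-1})+\delta_k^2v_k .
\end{equation*}
We sum over $k$, and use (\ref{eq:sum}) and $\Phi_0=0$. This yields
\begin{equation*}
3\Lambda(y)-\Var_c(\HT) \geq 2\,\Phi_{N-1} \geq 0,
\end{equation*}
as required. \qed

\section{Proofs of Theorems \ref{theo2} and \ref{theo3} and of Corollary \ref{cor1}} \label{appD}

\subsection{Proof of Theorem \ref{theo2}}

\noindent The $n$ units with probability $\epsilon$ have $z$-values $0,\ldots,n-1$, and the $n$ units with probability $1-\epsilon$ have $z$-values $1,\ldots,n$. For $i=1,\ldots,n$, form a stratum with the unit of the first kind having $z$-value $i-1$ and the unit of the second kind having $z$-value $i$. Let $p$ draw one unit independently in each stratum, with probabilities $\epsilon$ and $1-\epsilon$. This design satisfies (A1), and $\Var_p(\HT)=n\epsilon(1-\epsilon)$. \\

\noindent For $1 \leq k<N$, we have $(F_k,\delta_k)=(\epsilon,1)$ if $k$ is odd, and $(F_k,\delta_k)=(2\epsilon,0)$ if $k$ is even. By (\ref{eq:rho}),
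\begin{equation*}
\rho_{2i}\,\rho_{2i+1}=\lambda:=\frac{1-2\epsilon}{2(1-\epsilon)} \quad \textrm{for } i=1,\ldots,n-1 .
\end{equation*}
Equations (\ref{eq:var}) and (\ref{eq:Cc}) give $\Var_c(\HT)=\epsilon(1-\epsilon)\sum_{i,j=1}^n\lambda^{|i-j|}$, and hence
\begin{equation*}
\frac{\Var_c(\HT)}{\Var_p(\HT)}=\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^n)}{n(1-\lambda)^2}.
\end{equation*}
The first term equals $3-4\epsilon$. The second is at most $4/n$, because $0<\lambda<1/2$. \qed

\subsection{Proof of Theorem \ref{theo3}}

\noindent We use the sets $K_i$ and the variables $Y_i$ of Section \ref{appB3}. For $i<n$, the last index in $K_i$ is $k_i-1$, with $F_{k_i-1}=1-a_i$, and the first index in $K_{i+1}$ is $k_i$, with $F_{k_i}=b_i$. Among the units $k<N$, case (b) occurs exactly at the cross-border units. The product in (\ref{eq:Cc}) therefore telescopes, and
\begin{equation} \label{eq:tel}
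C_c(j,k)=F_j(1-F_k)\prod_{l=i}^{h-1}c_l \quad \textrm{for } j \leq k,\ j \in K_i,\ k \in K_h .
\end{equation}
Taking $h=i$ and comparing with (\ref{eq:sigma}), we get $\Var_c(Y_i)=\sigma_i^2$. Put
\begin{equation*}
P_i=\sum_{k \in K_i}\delta_kF_k, \quad Q_i=\sum_{k \in K_i}\delta_k(1-F_k), \quad \tilde a_i=\sqrt{\frac{a_i}{1-a_i}}, \quad \tilde b_i=\sqrt{\frac{b_i}{1-b_i}} .
\end{equation*}
Let $i<h$. By (\ref{eq:tel}), $\Cov_c(Y_i,B_{k_i-1})=a_iP_i$ and $\Cov_c(Y_h,B_{k_{h-1}})=b_{h-1}Q_h$. The Cauchy-Schwarz inequality gives $\tilde a_iP_i \leq \sigma_i$ and $\tilde b_{h-1}Q_h \leq \sigma_h$, the latter being trivial if $b_{h-1}=0$. Using (\ref{eq:tel}) again, with $c_l=\tilde a_l^2\tilde b_l^2$, we have
\begin{equation*}
\Cov_c(Y_i,Y_h)=(\tilde a_iP_i)(\tilde b_{h-1}Q_h)\prod_{l=i}^{h-1}(\tilde a_l\tilde b_l)\prod_{l=i+1}^{h-1}(\tilde b_{l-1}\tilde a_l).
\end{equation*}
Here $\tilde a_l\tilde b_l \leq \gamma$, and $\tilde b_{l-1}\tilde a_l \leq 1$ because $b_{l-1}+a_l \leq 1$. Thus $\Cov_c(Y_i,Y_h) \leq \gamma^{h-i}\sigma_i\sigma_h$. Since $a_l+b_l=\pi_{k_l}$, we also have $a_lb_l \leq \pi_{k_l}^2/4$, and
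\begin{equation} \label{eq:cl}
c_l=\frac{a_lb_l}{1-\pi_{k_l}+a_lb_l} \leq \Big(\frac{\pi_{k_l}}{2-\pi_{k_l}}\Big)^2<1 .
\end{equation}
Hence $\gamma<1$, and
\begin{equation*}
\Var_c(\HT) \leq \sum_{i,h=1}^n\gamma^{|h-i|}\,\frac{\sigma_i^2+\sigma_h^2}{2} \leq \frac{1+\gamma}{1-\gamma}\,D(y).
\end{equation*}
Proposition \ref{prop3} now gives (\ref{eq:gamma}). Under (A3), (\ref{eq:cl}) shows that $\gamma \leq f_1/(2-f_1)$, so that $(1+\gamma)/(1-\gamma) \leq 1/(1-f_1)$. \\

\noindent For the converse, take $n=2$ and a frame made of three consecutive groups, with $z$-values $0$, $1$ and $2$. The first and the last groups each have total probability $1-f_1$, shared between units with probabilities at most $f_1$. The middle group has three units, with probabilities $f_1/2$, $f_1$ and $f_1/2$ in this order. Then $a_1=b_1=f_1/2$. There are two non-zero increments, both equal to $1$, at the indices where $V_k=1-f_1$ and $V_k=1+f_1$. By (\ref{eq:tel}),
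\begin{equation*}
\Var_c(\HT)=2f_1(1-f_1)+2(1-f_1)^2\frac{f_1^2}{(2-f_1)^2}.
\end{equation*}
Form one stratum with the first group and the two middle units of probability $f_1/2$, and another with the remaining units. Each stratum has total probability $1$. Drawing one unit independently in each of them satisfies (A1) and has variance $2f_1(1-f_1)$, which gives (\ref{eq:small}). \qed

\subsection{Proof of Corollary \ref{cor1}}

\noindent Under the model, any design $p$ with inclusion probabilities $\pi$ satisfies
\begin{equation*}
E_m\Var_p(\HT)=\Var_p\Big\{\sum_{k \in U}g(x_k)I_k\Big\}+\sum_{k \in U}\pi_k(1-\pi_k)E_m(e_k^2).
\end{equation*}
The last sum is non-negative and does not depend on the design. Theorems \ref{theo1} and \ref{theo3} apply to the first term, which proves the first statement. \\

\noindent For a fixed-size design, $\Var_p(\HT)=\sum_{k<l}w_{kl}(z_k-z_l)^2$. Under (A1), the supremum over $\mathcal{Y}$ is therefore attained at $z=x$. By Proposition \ref{prop1}, this also holds for Chromy sampling. Applying Theorems \ref{theo1} and \ref{theo3} with $z=x$ proves the second statement. \qed

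\end{document}
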